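# The Exact Value of Neumann Boundary Data in Kernel-Regularized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A function in the unit ball of a Sobolev reproducing kernel Hilbert space is learned from $m$ noisy values in a smooth domain of $\mathbb R^d$, $d\ge2$, and from its exact normal derivatives at $l$ boundary nodes. We determine the minimax risk in the uniform norm, with its exact constant, for every growth rate of $l$. The constant is the value of a free boundary problem on a half-space, and it is explicit when the Neumann data are absent or complete. Complete data multiply the risk by a factor strictly between $1/2$ and $1$, which tends to $1/2$ as the smoothness grows. Random nodes give this full benefit exactly from a sharp threshold of order $(m/\log m)^{(d-1)/(2s)}\log m$, where $s$ is the Sobolev exponent. A pointwise comparison of three kernel-regularized solutions attains the minimax risk, while linear algorithms in general do not.

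## Keywords

Neumann Boundary Data, Kernel-Regularized Learning, Uniform Convergence, Exact Minimax Risk, Wiener–Hopf Factorization

## 1. Introduction

Kernel methods are widely used to combine measurements of a function with derivative or boundary information (see e.g. [1]–[4]). Ran and Sheng [1] considered, on the unit ball, the problem

$$f=f^*\ \text{ in }\Omega,\qquad \partial_nf=g\ \text{ on }\partial\Omega,\tag{1}$$

where $\partial_n$ is the outward normal derivative. They observe $f^*$ with noise at $m$ random interior points and $g$ exactly at $l\asymp m$ random boundary points, and they bound the $L^2$ errors of a kernel-regularized algorithm. They name better uniform convergence as its benefit, and suggest passing to other domains. Their bounds, however, do not concern the supremum norm, and they make no comparison with learning without boundary data. Three questions remain. Do Neumann data improve uniform accuracy? By how much? How many boundary nodes are needed?

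Recent work on physics-informed learning gives rates with finitely many differential observations [4], minimax rates under approximate equations [5], and rates for unequal interior and boundary samples [6] [7]. Bounds up to constant factors cannot answer the questions above. We shall see that the classical uniform rate on Sobolev balls (see [8]) is unchanged by any amount of Neumann data.

Exact uniform risks are known for Hölder classes from Korostelev [9], Donoho [10] and Bertin [11], and for Sobolev classes in one variable from Tsybakov [12]. Their constants come from extremal problems on the whole space. For the $L^2$ loss, Allard [13] finds a boundary contribution in the second-order term.

We answer the three questions on every smooth bounded domain. For $d\ge2$ the boundary determines the leading constant of the uniform risk, so Neumann data act at first order. To our knowledge the result is new even when $l=0$.

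Several ideas are borrowed. The link between uniform risk and optimal recovery is from [10], and optimal recovery by regularization is from [14]. The single-bump lower bound and the comparison of linear estimators are modelled on [12]. The formulas in Lemma 3.1(1) belong to classical filtering theory [15] [16]. Weighing the size of a hole in a random set against its probability is familiar from [17].

Section 2 states the algorithm and the theorems. Section 3 contains the lemmas and Section 4 the proofs. The appendices record the standard inequalities that we cite. We write $|\cdot|$ for volume or surface measure, and $C,c$ for positive constants independent of $m$, the nodes and $f^*$.

## 2. Kernel-Regularized Regression and Exact Error Analysis

### 2.1. Notions and Assumptions

**Assumption A.** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain with $C^\infty$ boundary. For a real $s>d/2+1$,

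$$K(x,y)=(2\pi)^{-d}\int\frac{e^{i\xi\cdot(x-y)}}{w(\xi)}\,d\xi,\qquad \|f\|_K^2=(2\pi)^{-d}\int w|\hat f|^2,$$

where $w$ is even, positive and continuous, and $w(\xi)/|\xi|^{2s}\to1$ as $|\xi|\to\infty$.

The Matérn kernels are examples. The reproducing kernel Hilbert space is $H^s=H^s(\mathbb R^d)\subset C^1$.

**Assumption B.** The points $x_1,\dots,x_m$ are independent and uniform in $\Omega$. The labels are $y_i=f^*(x_i)+\sigma e_i$, with $\sigma>0$ and independent standard normal $e_i$. The function $g=\partial_nf^*$ is known on a set $Z\subset\partial\Omega$.

For a given $Z$, the minimax risk over all estimators is

$$\mathcal R(m,Z)=\inf_{\tilde f}\ \sup_{\|f^*\|_K\le1}E\sup_{x\in\bar\Omega}|\tilde f(x)-f^*(x)|.\tag{2}$$

Let $Z_l$ consist of $l=l(m)$ independent uniform points of $\partial\Omega$, independent of the interior sample. Put

$$\nu=s-\frac d2,\quad \kappa=\frac d{2s},\quad L=\frac{d-1}{2s}\log m,\quad h=\Big(\frac{2\sigma^2|\Omega|L}{m}\Big)^{\frac1{2s}},\quad \theta_m=\frac{l\,h^{d-1}}{|\partial\Omega|L},$$

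and $c_\kappa=\kappa^\kappa(1-\kappa)^{1-\kappa}$. Note that $h^{1-d}=e^{(1+o(1))L}$.

### 2.2. Some Results on the Half-Space

Write $y=(y',y_d)$. For $f\in H^s$ let $|f|_s^2=(2\pi)^{-d}\int|\xi|^{2s}|\hat f|^2$ and

$$\|f\|_+^2=\int_{y_d>0}f^2,\qquad \mathsf M(f)=\sup_{y_d\ge0}|f|,\qquad V(f)=\big|\{y':\partial_df(y',0)\ne0\}\big|.$$

For $\theta\in[0,\infty]$, with the convention $0\cdot\infty=0$, define

$$\Phi(\theta)=\sup\big\{\mathsf M(f):\ f\in H^s,\ \ |f|_s\le1,\ \ \|f\|_+^2+\theta V(f)\le1\big\}.\tag{3}$$

For $\eta\in\mathbb R^{d-1}$ let $\ell_\eta(\xi)=\log\big(1+(\xi^2+|\eta|^2)^{-s}\big)$ and

$$\alpha(\eta)=\frac1{2\pi}\int_{\mathbb R}\ell_\eta(\xi)\,d\xi,\qquad \beta(\eta)=\frac1{2\pi}\int_{\mathbb R}\xi^2\ell_\eta(\xi)\,d\xi.$$

With $d\mu=(2\pi)^{1-d}d\eta$ and $B^d$ the unit ball, set

$$\Gamma_0=\int\alpha\,d\mu=\frac{\pi|B^d|}{(2\pi)^d\sin\pi\kappa},\qquad \Gamma_\infty=\Gamma_0-\frac34\int\frac{\alpha^4}{\alpha^3+3\beta}\,d\mu.$$

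**Proposition 2.1.**

1) $\Phi(0)^2=\Gamma_0/c_\kappa$ and $\Phi(\infty)^2=\Gamma_\infty/c_\kappa$.

2) $\frac12<\Phi(\infty)/\Phi(0)<1$. For fixed $d$, this ratio tends to $\frac12$ as $s\to\infty$.

3) $\Phi$ is continuous. There is $\theta_*=\theta_*(d,s)\in(0,\infty)$ such that $\Phi$ is strictly decreasing on $[0,\theta_*]$ and constant on $[\theta_*,\infty]$.

This and the other statements of Section 2 are proved in Section 4.

### 2.3. Kernel-Regularized Regression

For $t>0$ let $\lambda=2\sigma^2Lt/m$ and

$$f_{t,Z}=\arg\min\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2:\ \partial_nf=g\text{ on }Z\Big\}.\tag{4}$$

This is the scheme of [1] with the boundary penalty made a constraint. Put

$$\|f\|_m^2=\frac1{2\sigma^2L}\sum_if(x_i)^2=\frac{|\Omega|}{mh^{2s}}\sum_if(x_i)^2,\qquad \|f\|_{(t)}^2=\|f\|_K^2+\frac{\|f\|_m^2}t.$$

Let $H_Z=\{f\in H^s:\partial_nf=0\text{ on }Z\}$. Let $k_x$ represent evaluation at $x$ in $(H_Z,\|\cdot\|_{(t)})$, and set $P_t(x)=\|k_x\|_{(t)}^2$ and $B_t(x)=\|k_x\|_K$.

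**Proposition 2.2** (Error decomposition). Let $\|f^*\|_K\le1$. Given the nodes, $f_{t,Z}-f^*=b_t+\zeta_t$, where $b_t$ is deterministic and $\zeta_t$ is a centered Gaussian process. With $S_t(x)^2=\operatorname{Var}\zeta_t(x)$,

$$\|b_t\|_{(t)}\le1,\qquad |b_t|\le B_t,\qquad B_t^2+2LtS_t^2=P_t,\tag{5}$$

and $\operatorname{Var}(\zeta_t(x)-\zeta_t(x'))\le\|k_x-k_{x'}\|_{(t)}^2/(2Lt)$.

Our estimator combines three solutions of (4). Define the local modulus

$$\omega(x,u)=\sup\{f(x):f\in H_Z,\ \|f\|_K\le1,\ \|f\|_m^2\le u\}.$$

Fix $a>0$ and $0<\varepsilon<1$. We use finite sets $\mathcal U=\{2(1+\varepsilon)^{-j}:0\le j\le j_0\}$ and $\mathcal T\subset(0,\infty)$, a small $t_-$ and a large $t_+$. They are chosen in Section 4, independently of $m$.

Let $u(x)$ be the largest $u\in\mathcal U$ with $\omega(x,u)\le ah^\nu$. Let $t(x)$ minimize $(1+u(x)/t)P_t(x)$ over $\mathcal T$. Put

$$F_-=f_{t_-,Z},\qquad F_0(x)=f_{t(x),Z}(x),\qquad F_+=f_{t_+,\emptyset},$$

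and consider at each $x$ the two tests

$$|F_0-F_-|\le B_{t(x)}+3\varepsilon h^\nu,\tag{6}$$

$$|F_0-F_+|\le(1+\varepsilon)\sqrt{2u(x)L}\,S_{t(x)}+4\varepsilon h^\nu.\tag{7}$$

The *combined estimator* equals $F_-$ if only (6) holds, $F_+$ if only (7) holds, and $(F_-+F_+)/2$ otherwise. It is set to zero outside the design event $\mathcal A$ of Lemma 3.4.

### 2.4. Exact Learning Rates

Assumptions A and B are in force, and $m\to\infty$.

**Theorem 2.1.** If $\theta_m\to\theta\in[0,\infty]$, then

$$h^{-\nu}\,\mathcal R(m,Z_l)\longrightarrow\tfrac12\Phi(\theta)\quad\text{in probability}.\tag{8}$$

If $Z$ is deterministic with fill distance $o(h)$ in $\partial\Omega$, for instance $Z=\partial\Omega$, then $h^{-\nu}\mathcal R(m,Z)\to\frac12\Phi(\infty)$. In each case the combined estimator comes arbitrarily close to the limit.

In particular, with $\Gamma=\Gamma_0$ for $Z=\emptyset$ and $\Gamma=\Gamma_\infty$ for $Z=\partial\Omega$,

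$$\mathcal R(m,Z)=\frac{1+o(1)}2\sqrt{\frac\Gamma{c_\kappa}}\left(\frac{(d-1)\sigma^2|\Omega|\log m}{s\,m}\right)^{\frac12-\frac d{4s}}.$$

**Corollary 2.1.** Let $l_*=\theta_*|\partial\Omega|Lh^{1-d}\asymp(m/\log m)^{(d-1)/(2s)}\log m$.

1) $\mathcal R(m,\partial\Omega)/\mathcal R(m,\emptyset)\to\sqrt{\Gamma_\infty/\Gamma_0}\in(\frac12,1)$.

2) $\mathcal R(m,Z_l)/\mathcal R(m,\partial\Omega)\to1$ in probability if and only if $\liminf l/l_*\ge1$.

3) $\mathcal R(m,Z_l)/\mathcal R(m,\emptyset)\to1$ in probability if and only if $l/l_*\to0$.

In (8), one set of boundary nodes must serve all targets. Let $\bar{\mathcal R}(m,l)$ be the risk (2) with the expectation also taken over $Z_l$, so that the target is fixed before the nodes are drawn. The threshold then drops by a factor $\log m$.

**Theorem 2.2.** The normalized risk $h^{-\nu}\bar{\mathcal R}(m,l)$ tends to $\frac12\Phi(0)$ if $lh^{d-1}\to0$, and to $\frac12\Phi(\infty)$ if $lh^{d-1}\to\infty$.

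**Theorem 2.3.** For any $Z$, every estimator that is linear in $(y,g|_Z)$ has worst-case risk at least $(c_\kappa\Phi(\infty)-o(1))h^\nu$. For $Z=\emptyset$ the same holds with $\Phi(0)$.

We have $c_\kappa>\frac12$ unless $s=d$. Apart from that case, a linear algorithm therefore misses the minimax risk when the Neumann data are absent or complete. This covers the algorithm of [1], with any kernel and any parameters chosen from the nodes alone.

### 2.5. Further Discussions

1) The last constraint in (3) is a budget. About $e^L$ disjoint bumps of width $h$ fit along the boundary. The noise imitates a bump of shape $f$ with probability about $e^{-\|f\|_+^2L}$. The nodes miss its normal derivative with probability about $e^{-\theta V(f)L}$. The bump can be hidden if both happen at some site.

2) For $h^{1-d}\ll l\ll h^{1-d}\log m$, Theorem 2.1 shows that quasi-uniform nodes give the whole benefit of the Neumann data, while random nodes give none. In both cases $l=o(m)$ nodes suffice for the whole benefit.

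3) We do not treat the orthogonal polynomial hypothesis spaces of [1], non-uniform sampling, or the range $l\asymp h^{1-d}$ in Theorem 2.2. We have no closed form for $\theta_*$.

## 3. Lemmas

For $\eta\ne0$, equip $H^s(\mathbb R)$ with the squared norm

$$\mathcal E_\eta(\varphi)=\int_0^\infty|\varphi|^2+\frac1{2\pi}\int(\xi^2+|\eta|^2)^s|\hat\varphi|^2.$$

Let $G=G_\eta$ be its reproducing kernel and $p_{ij}=\partial_1^i\partial_2^jG(0,0)$. The subspace $\varphi'(0)=0$ has the kernel

$$G^N(\tau,\tau')=G(\tau,\tau')-\partial_2G(\tau,0)\,\partial_2G(\tau',0)/p_{11}.$$

Write $\bar\tau=\min(\tau,1)$.

**Lemma 3.1.**

1) $p_{00}=\alpha$, $p_{01}=-\alpha^2/2$ and $p_{11}=\beta+\alpha^3/3$.

2) For $\tau\ge0$ we have $G(\tau,\tau)\le\alpha$ and $G^N(\tau,\tau)\le G^N(0,0)-c_\eta\bar\tau^2$, with $c_\eta>0$.

*Proof.* 1) Let $\mathsf R$ be convolution with the function $R$ whose Fourier transform is $(\xi^2+|\eta|^2)^{-s}$. Use block notation for $L^2(-\infty,0)\oplus L^2(0,\infty)$. Then

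$$G(\tau,\tau')=R(\tau-\tau')-\big\langle R(\tau-\cdot),(I+\mathsf R_{++})^{-1}R(\tau'-\cdot)\big\rangle_{L^2(0,\infty)}.$$

Since $s>2$, $G$ is $C^3$. The operator $I+G_{--}$ is a Schur complement of $I+\mathsf R$.

Let $\gamma\in L^1$ be the inverse Fourier transform of $\ell_\eta$. It is even, and $\gamma(\tau)=\alpha-\beta\tau^2/2+o(\tau^2)$. Put $\psi=\sum_{j\ge1}(\gamma1_{[0,\infty)})^{*j}/j!$. Then $|1+\hat\psi|^2=e^{\ell_\eta}$, and as $\tau\downarrow0$,

$$\psi(\tau)=\alpha+\tfrac12\alpha^2\tau+\big(\tfrac1{12}\alpha^3-\tfrac12\beta\big)\tau^2+o(\tau^2).$$

Hence $I+\mathsf R=\mathsf A\mathsf A^*$, where $\mathsf A\varphi(\tau)=\varphi(\tau)+\int_0^\infty\psi(v)\varphi(\tau+v)\,dv$. Both $\mathsf A$ and its inverse, obtained from $-\gamma$, are block upper triangular. So the Schur complement is $\mathsf A_{--}\mathsf A_{--}^*$, that is,

$$G(\tau,\tau')=\psi(\tau'-\tau)+\int_0^{-\tau'}\psi(v+\tau'-\tau)\psi(v)\,dv,\qquad\tau\le\tau'\le0.$$

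In this range, $G(\tau,0)=\psi(-\tau)$ and $(\partial_1+\partial_2)G=-\psi(-\tau)\psi(-\tau')$. The first identity gives $p_{00}$, $p_{01}$ and $p_{20}=\alpha^3/6-\beta$. The second gives $p_{20}+p_{11}=\alpha^3/2$ and $p_{21}=-\alpha^4/8$.

2) For $\tau\ge0$ we have $\mathcal E_\eta(\varphi(\cdot+\tau))=\mathcal E_\eta(\varphi)-\int_0^\tau|\varphi|^2$. This proves the first inequality.

Let $\varphi$ be real with $\varphi'(0)=0$, and let $|\varphi|$ attain its maximum over $[0,\infty)$ at $\tau_1$. Then $\varphi'(\tau_1)=0$, so

$$\varphi(\tau_1)^2\le G^N(0,0)\Big(\mathcal E_\eta(\varphi)-\int_0^{\tau_1}\varphi^2\Big).$$

Thus $G^N(\tau,\tau)\le G^N(0,0)$. Equality at some $\tau>0$ would let us take $\tau_1=\tau$ for the extremal function, which contradicts the display.

As $\tau\to\infty$, translate the normalized extremal functions back to the origin and take a weak limit $\varphi$. It has energy at most one even with $\int_{\mathbb R}\varphi^2$ in place of $\int_0^\infty\varphi^2$. Its even part has the same value at $0$, zero derivative there, and $\mathcal E_\eta<1$. Hence $\limsup_{\tau\to\infty}G^N(\tau,\tau)<G^N(0,0)$.

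At $\tau=0$, the first derivative of $G^N(\tau,\tau)$ vanishes and the second equals

$$2\big(p_{20}-p_{01}p_{21}/p_{11}\big)=-2\big(p_{11}-\alpha^3/4\big)^2/p_{11}<0.$$

These three facts give the second inequality. ∎

Put $\mathcal E(f)=\|f\|_+^2+|f|_s^2$.

**Lemma 3.2.** For $f\in H^s$,

$$\mathsf M(f)^2\le\min\{\Gamma_0,\ \Gamma_\infty+CV(f)\}\,\mathcal E(f).$$

The constant $\Gamma_0$ is the best on $H^s$, and $\Gamma_\infty$ is the best on the subspace $V(f)=0$.

*Proof.* Let $\varphi_\eta$ be the Fourier transform of $f$ in $y'$. Then $\mathcal E(f)=\int\mathcal E_\eta(\varphi_\eta)\,d\mu$ and $f(0,\tau)=\int\varphi_\eta(\tau)\,d\mu$. By Lemma 3.1, $\Gamma_0=\int G_\eta(0,0)\,d\mu$ and $\Gamma_\infty=\int G_\eta^N(0,0)\,d\mu$.

Cauchy–Schwarz and translation in $y'$ give the bound with $\Gamma_0$. For sharpness, take $\varphi_\eta=G_\eta(\cdot,0)$ or $G^N_\eta(\cdot,0)$ on $1/T<|\eta|<T$ and zero elsewhere, and let $T\to\infty$.

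For the remaining bound put $q=\partial_df(\cdot,0)$ and decompose orthogonally

$$\varphi_\eta=\varphi_\eta^N+\hat q(\eta)\,\partial_2G_\eta(\cdot,0)/p_{11}.$$

Accordingly $\mathcal E(f)=E_1+E_2$, with $E_2=\int|\hat q|^2p_{11}^{-1}d\mu$. We have $\alpha\asymp(1+|\eta|)^{1-2s}$ and $p_{11}\asymp(1+|\eta|)^{3-2s}$. In particular,

$$\|\hat q\|_\infty^2\le V(f)\|q\|_2^2\le CV(f)E_2.$$

By Lemma 3.1(2), the first component contributes at most $\sqrt{E_1(\Gamma_\infty-c\bar\tau^2)}$ to $|f(0,\tau)|$. For the second component, fix $T\ge1$. On $|\eta|\le T$ use $|\partial_2G(\tau,0)|\le\sqrt{\alpha p_{11}}$. On $|\eta|>T$, the function $\partial_2G(\cdot,0)/\sqrt{p_{11}}$ has unit energy, so it and its derivative are bounded by $C|\eta|^{3/2-s}$. Hence

$$|\partial_2G(\tau,0)|\le\alpha^2/2+C\bar\tau|\eta|^{3/2-s}\sqrt{p_{11}}.$$

Both $\alpha^2/p_{11}$ and $|\eta|^{3-2s}$ are integrable at infinity, since $2s>d+2$. So the second component contributes at most $\sqrt{E_2}\,(C_T\sqrt{V(f)}+\delta_T\bar\tau)$, where $\delta_T\to0$ as $T\to\infty$. By Cauchy–Schwarz,

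$$f(0,\tau)^2\le\big(\Gamma_\infty-c\bar\tau^2+2C_T^2V(f)+2\delta_T^2\bar\tau^2\big)\mathcal E(f).$$

Choose $T$ with $2\delta_T^2\le c$. ∎

Limits of rescaled functions need not belong to $H^s$. We therefore extend $|\cdot|_s$ to continuous functions as in Appendix 1, and let $\mathcal D=\{f\in C(\mathbb R^d):\mathcal E(f)<\infty\}$. By Proposition A1 and Fatou's lemma, $\mathcal D$ is a Hilbert space embedded in $H^s_{loc}$.

**Lemma 3.3.** Let $f\in\mathcal D$ satisfy the two inequalities in (3), and let $a<\mathsf M(f)$. Then there is $f_1\in C_c^\infty(\mathbb R^d)$ with

$$\mathsf M(f_1)>a,\qquad|f_1|_s<1,\qquad\|f_1\|_+^2+\theta\,|\operatorname{supp}\partial_df_1(\cdot,0)|<1.\tag{9}$$

In particular $\mathsf M(f)\le\Phi(\theta)$.

*Proof.* Replacing $f$ by $\rho^{\nu+1}f(\cdot/\rho)$, with $\rho<1$ close to one, makes both inequalities strict.

Let $\chi\in C_c^\infty$ be radial and equal to one near $0$. By Proposition A1 and scaling, $|\chi(\cdot/T)f|_s\le C(|f|_s+T^{-s}\|f\|_+)$. Thus $\chi(\cdot/T)f\to f$ weakly in $\mathcal D$, and by Mazur's lemma convex combinations converge strongly. Radial factors do not increase $V$. So we may assume that $f\in H^s$ has compact support.

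Put $q=\partial_df(\cdot,0)\in H^b(\mathbb R^{d-1})$, where $b=s-3/2$, and $N=\{q=0\}$. Split $q=q_0+q_1$ into frequencies below and above $1/\delta$. For an integer $M>s$, dominated convergence gives, as $\delta\to0$,

$$\|q_1\|_{H^b}\to0,\qquad\|q_1\|_2+\delta^M\|D^Mq_0\|_2=o(\delta^b).$$

Take a smooth partition of unity $(\chi_Q)$ at scale $\delta$, subordinate to cubes $Q$ of side $\delta$ with bounded overlap. Call $Q$ full if $|Q\cap N|\ge|Q|/2$. On a full cube, the Bramble–Hilbert lemma and the Remez inequality give

$$\sum_{j\le M}\delta^j\|D^jq_0\|_{L^2(Q)}\le C\big(\delta^M\|D^Mq_0\|_{L^2(Q)}+\|q_0\|_{L^2(Q\cap N)}\big).$$

Since $q_0=-q_1$ on $N$, the function $v=\sum_{Q\text{ full}}\chi_Qq_0$ satisfies $\|v\|_2+\delta^M\|D^Mv\|_2=o(\delta^b)$. Hence $v\to0$ in $H^b$, and $q^\delta=q_0-v\to q$ in $H^b$.

The functions $q^\delta$ are smooth and supported in a fixed bounded set. Every density point of $N$ lies outside their supports for small $\delta$. So $\limsup|\operatorname{supp}q^\delta|\le V(f)$, and $q^\delta=0$ if $V(f)=0$.

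Finally, mollify $f$ to obtain $f^\delta$. Add a smooth extension with normal derivative $q^\delta-\partial_df^\delta(\cdot,0)$, multiplied by a fixed large radial cutoff. By the trace theorem this correction can be chosen to tend to zero in $H^s$. The sum satisfies (9) for small $\delta$. ∎

We now turn to the sample. Put $r=h/L$. A *cell* is a nonempty intersection of $\bar\Omega$ with a cube of the grid of side $h$. For large $m$ there are at most $e^{2L}$ cells.

**Lemma 3.4.** Let $\mathcal A$ be the event that every cube $Q$ of the grid of side $r$ contains $m|Q\cap\Omega|/|\Omega|$ sample points, up to an error $mr^d/L$. For large $m$, $P(\mathcal A^c)\le1/m$. On $\mathcal A$, for $f\in H^s$ and $r\le\rho\le1$,

$$\|f\|_{L^2(\Omega)}^2\le C\big(h^{2s}\|f\|_m^2+r^{2s}\|f\|_K^2\big),\tag{10}$$

$$\sum_Q\sup_{Q\cap\bar\Omega}f^2+\rho^2\operatorname{Lip}_{\bar\Omega}(f)^2\le C\big(\rho^{-d}h^{2s}\|f\|_m^2+\rho^{2\nu}\|f\|_K^2\big),\tag{11}$$

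where the sum is over the grid of side $\rho$.

*Proof.* Since $mr^d=m^{1-\kappa-o(1)}$, Bernstein's inequality bounds $P(\mathcal A^c)$.

In each $r$-cube contained in $\Omega$, choose the sample point at which $|f|$ is least. These points have fill distance $O(r)$, and Proposition A2 gives (10).

Extend $f|_\Omega$ to a function $F$ by Stein's operator [18], which is bounded on both $L^2$ and $H^s$. The Sobolev inequality $\sum_Q\|F\|_{C^1(Q)}^2\le C\|F\|_{H^s}^2$ holds for unit cubes. Rescaling it bounds the left side of (11) by $C(\rho^{-d}\|F\|_2^2+\rho^{2\nu}|F|_s^2)$. Now use (10). ∎

Take $\rho=t^{1/(2s)}h$ in (11) and use (5). For fixed $t$ and large $m$, on $\mathcal A$,

$$B_t^2\le P_t\le Ct^{1-\kappa}h^{2\nu},\qquad LS_t^2\le Ct^{-\kappa}h^{2\nu},\qquad\omega(x,t)^2\le2P_t(x),\tag{12}$$

with $C$ independent of $t$.

**Lemma 3.5.**

1) Fix $t,\varepsilon>0$ and $u'>u>0$, and condition on nodes in $\mathcal A$. Then $E\sup\zeta_t^2\le C_th^{2\nu}$. If $W\subset\bar\Omega$ meets at most $e^{uL}$ cells, then

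$$|\zeta_t|\le\sqrt{2u'L}\,S_t+\varepsilon h^\nu\quad\text{on }W$$

with probability $1-o(1)$, uniformly in the nodes and $W$.

2) Given $\varepsilon,u_0>0$, there is a finite set $\mathcal T$, depending only on them, such that for all $x\in\bar\Omega$ and $u\in[u_0,2]$,

$$\min_{t\in\mathcal T}(1+u/t)P_t(x)\le(1+\varepsilon)^2\omega(x,u)^2.$$

*Proof.* 1) By Proposition 2.2 and (11), the standard deviation of $\zeta_t(x)-\zeta_t(x')$ is at most $C_th^{\nu-1}L^{-1/2}|x-x'|$. By Proposition A3, the largest increment over distances at most $r$ is $O(h^\nu/L)$ in mean square. The increments of $\sqrt L\,S_t$ obey the same bound.

The set $W$ has an $r$-net with at most $CL^de^{uL}$ points. The Gaussian tail bound on this net proves the second assertion. The Gaussian maximal inequality on an $r$-net of $\bar\Omega$, with (12), proves the first.

2) The ratio $q(t)=\|k_x\|_m^2/\|k_x\|_K^2$ is continuous in $t$. Testing with a multiple of $k_x$ gives

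$$\omega(x,u)^2\ge P_t(x)\,(1+q(t)/t)\min\{1,u/q(t)\}.$$

Let $T=\max(2,1/u_0)/\min(\varepsilon,1)$. Either $q(t)=u$ for some $t\in[1/T,T]$, or $q(T)<u$, or $q(1/T)>u$. At the corresponding $t$, the right side is at least $(1+u/t)P_t(x)/(1+\varepsilon)$.

Increasing $t$ by a factor at most $1+\varepsilon$ increases $(1+u/t)P_t$ by at most that factor. So a geometric grid covering $[1/T,T]$ suffices. ∎

For $p\in\partial\Omega$ choose an orthonormal tangent frame, and let

$$\Psi_p(y)=\exp_p(y')-y_d\,n(\exp_py')$$

be boundary normal coordinates. Then $O_p=D\Psi_p(0)$ is orthogonal, and $\partial_d(f\circ\Psi_p)=-(\partial_nf)\circ\Psi_p$ on $y_d=0$. Moreover, $h^{-1}O_p^{-1}(\Psi_p(hy)-p)\to y$ in $C^\infty_{loc}$, uniformly in $p$.

For each cell $Q$, fix a nearest boundary point $p_Q$. A *$k$-hole* of $Q$ is a possibly empty union $A$ of grid cubes of side $1/k$ in $[-k,k]^{d-1}$, such that $\Psi_{p_Q}(hA\times\{0\})$ misses $Z$.

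**Lemma 3.6.** Let $0\le\theta<\infty$, $a>\Phi(\theta)$ and $0<u\le2$. There is an integer $k$ with the following property for all large $m$, all designs in $\mathcal A$ and all $Z$. If a cell contains a point with $\omega(x,u)>ah^\nu$, then it lies within distance $kh$ of $\partial\Omega$ and has a $k$-hole $A$ with $u+\theta|A|>1$.

*Proof.* Otherwise choose a counterexample for each $k$, with $m=m_k\to\infty$ and $kh\to0$. It provides a point $x^{(k)}\in Q_k$ and a function $f_k\in H_Z$ with

$$\|f_k\|_K\le1,\qquad\|f_k\|_m^2\le u,\qquad f_k(x^{(k)})>ah^\nu.$$

Along a subsequence, $\operatorname{dist}(x^{(k)},\partial\Omega)/h$ either tends to infinity or stays bounded. In the first case put $\tilde f_k(y)=h^{-\nu}f_k(x^{(k)}+hy)$ and $U=\mathbb R^d$. In the second put $\tilde f_k(y)=h^{-\nu}f_k(p+hO_py)$, with $p=p_{Q_k}$, and $U=\{y_d>0\}$.

We have $|\tilde f_k|_s=|f_k|_s\le C$. By (10) and Proposition A1, the sequence is bounded in $H^s_{loc}$. So a subsequence converges in $C^1_{loc}$ to some $f$. On $\mathcal A$, the rescaled sample points with masses $|\Omega|/(mh^d)$ converge vaguely to Lebesgue measure on $U$. Hence $\int_Uf^2\le u$.

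The part of $f_k$ with frequencies $|\xi|\le T$ contributes $O(h^{M-\nu})$ to each fixed $M$-th difference of $\tilde f_k$. Fatou's lemma therefore gives $|f|_s^2\le\sup_{|\xi|>T}|\xi|^{2s}/w(\xi)$ for every $T$. Thus $|f|_s\le1$.

In the first case, the part of $f$ that is even in $y_d$ has $V=0$, $\|\cdot\|_+^2\le u/2\le1$, and value at least $a$ at the origin. This contradicts Lemma 3.3.

In the second case $\mathsf M(f)\ge a$, so Lemma 3.3 forces $u+\theta V(f)>1$. Choose a compact, possibly empty, set $A'\subset\{\partial_df(\cdot,0)\ne0\}$ with $u+\theta|A'|>1$. The functions $h^{1-\nu}\partial_nf_k(\Psi_p(hy',0))$ converge locally uniformly to $-\partial_df(y',0)$. For large $k$ they have no zero on the grid cubes that meet $A'$. Since $f_k\in H_Z$, these cubes form the required $k$-hole, a contradiction. ∎

For $f\in C_c^\infty$ define the bump $f^p=h^\nu f(\Psi_p^{-1}(\cdot)/h)$, extended by zero. Choose a set $\mathcal P\subset\partial\Omega$ of $\asymp h^{1-d}$ sites whose bumps have disjoint supports.

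**Lemma 3.7.** We have $\sup_{\bar\Omega}|f^p|=\mathsf M(f)h^\nu$, and $\|f^p\|_K\to|f|_s$ uniformly in $p$. Let $J\subset\mathcal P$ have at least $e^{cL}$ elements, where $c>\|f\|_+^2$. Given a design in $\mathcal A$, the total variation distance between the law of the labels under $0$ and their average law under $f^p$, $p\in J$, tends to zero uniformly.

*Proof.* The first two claims follow from the convergence of the rescaled coordinates and Assumption A. On $\mathcal A$ we also have $\|f^p\|_m^2\to\|f\|_+^2$ uniformly.

Under $f^*=0$, the likelihood ratios $\Lambda_p$ are independent with mean one, and $E\Lambda_p^q=\exp\big(q(q-1)L\|f^p\|_m^2\big)$. Take $q\in(1,2]$ with $q\|f\|_+^2<c$. Proposition A3 gives

$$E\Big|\frac1{\#J}\sum_{p\in J}\Lambda_p-1\Big|^q\le C\exp\big((q-1)(q\|f\|_+^2-c+o(1))L\big)\to0.\qquad∎$$

## 4. Proofs

*Proof of Proposition 2.1.* 1) The dilation $f(\cdot/\rho)$ multiplies $\|f\|_+^2$, $|f|_s^2$ and $V(f)$ by $\rho^d$, $\rho^{d-2s}$ and $\rho^{d-1}$. Hence

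$$\min_\rho\mathcal E(f(\cdot/\rho))=c_\kappa^{-1}\|f\|_+^{2(1-\kappa)}|f|_s^{2\kappa}.$$

A dilation and a scalar multiple normalize both norms to one. The sharp constants of Lemma 3.2 now give the formulas.

2) Clearly $\Gamma_\infty<\Gamma_0$, and

$$\Gamma_\infty-\frac{\Gamma_0}4=\frac34\int\alpha\,\frac{3\beta}{\alpha^3+3\beta}\,d\mu>0.$$

As $s\to\infty$, $\ell_\eta/s$ decreases to $\log^+(1/(\xi^2+|\eta|^2))$. For $|\eta|<1$, both $\alpha$ and $\beta$ have order $s$, so the last fraction tends to zero. For $|\eta|>1$, $\alpha/s\to0$. By dominated convergence the integral is $o(s)$, while $\Gamma_0\asymp s$.

3) Let $f$ be admissible in (3). Apply Lemma 3.2 to $f(\cdot/\rho)$ with $\rho^{2s}=(1-\kappa)/\kappa$. This gives

$$\mathsf M(f)^2\le\Phi(\infty)^2\,(1+CV(f))\,\big(1-(1-\kappa)\theta V(f)\big).\tag{13}$$

So the nonincreasing function $\Phi$ equals $\Phi(\infty)$ for $\theta\ge C/(1-\kappa)$.

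The map $f\mapsto\rho^\nu f(\cdot/\rho)$ preserves $|f|_s$ and multiplies $\mathsf M$, $\|\cdot\|_+^2$ and $V$ by $\rho^\nu$, $\rho^{2s}$ and $\rho^{d-1}$. Thus $\Phi(\theta')\ge(\theta/\theta')^{\nu/(d-1)}\Phi(\theta)$ for $0<\theta<\theta'$, which gives continuity on $(0,\infty)$. Continuity at $0$ follows from (9). By 2), the least $\theta_*$ with $\Phi(\theta_*)=\Phi(\infty)$ is positive.

Let $\theta<\theta'<\theta_*$. By (13), near-maximizers for $\theta'$ have $V\ge v_0>0$. They satisfy the constraint for $\theta$ with slack $(\theta'-\theta)v_0$. The map above, with a fixed $\rho>1$, then shows that $\Phi(\theta)>\Phi(\theta')$. ∎

*Proof of Proposition 2.2.* The error lies in $H_Z$. The first-order condition for (4) reads

$$\langle f_{t,Z}-f^*,\varphi\rangle_{(t)}=-\langle f^*,\varphi\rangle_K+\frac1{2\sigma Lt}\sum_ie_i\varphi(x_i),\qquad\varphi\in H_Z.$$

The two terms define $b_t$ and $\zeta_t$. The first is at most $\|\varphi\|_K$ in absolute value, and the second has variance $\|\varphi\|_m^2/(2Lt^2)$. Take $\varphi=b_t$, $k_x$ and $k_x-k_{x'}$. ∎

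*Proof of Theorem 2.1.* **Lower bound.** Put $\theta=\infty$ in the deterministic case. Given $0<a<\Phi(\theta)$, take $f$ satisfying (9), and let $A=\operatorname{supp}\partial_df(\cdot,0)$. Let $J$ consist of the sites $p\in\mathcal P$ for which $\Psi_p(hA\times\{0\})$ misses $Z$.

If $\theta=\infty$, then $A$ is empty and $J=\mathcal P$. Otherwise each site belongs to $J$ with probability $e^{-(\theta|A|+o(1))L}$. These events are pairwise negatively correlated, because the patches are disjoint. By Chebyshev's inequality, $\#J\ge e^{(1-\theta|A|-o(1))L}$ with probability tending to one.

Fix such a $Z$. The functions $0$ and $f^p$, $p\in J$, lie in the unit ball and have the same Neumann data on $Z$. By (9), Lemma 3.7 applies.

For any estimator put $T=\min(\sup|\tilde f|,ah^\nu)$. Its loss is at least $T$ under $0$, and at least $ah^\nu-T$ under each $f^p$. So the risk at $0$ plus the average risk over $J$ is at least $(a-o(1))h^\nu$. Therefore $\mathcal R(m,Z)\ge(a/2-o(1))h^\nu$.

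**Upper bound.** If $\theta=\infty$, replace it by $\theta_*$. Let $a=\Phi(\theta)+\varepsilon$, and work on $\mathcal A$.

*Step 1: the parameters.* By (12), choose $j_0$ so that $\omega(x,\min\mathcal U)\le ah^\nu$ everywhere, and $t_-$ so that the bias of $F_-$ is at most $\varepsilon h^\nu$ everywhere. By (12) and Lemma 3.5(1), choose $t_+$ so that the noise of $F_+$ is at most $\varepsilon h^\nu$ everywhere with probability $1-o(1)$.

Take $\mathcal T$ from Lemma 3.5(2), with $u_0=\min\mathcal U$. By (5) and Cauchy–Schwarz,

$$B_{t(x)}+\sqrt{2u(x)L}\,S_{t(x)}\le(1+\varepsilon)ah^\nu.\tag{14}$$

*Step 2: counting cells.* For $u\in\mathcal U$, take $k$ from Lemma 3.6. There are $O(h^{1-d})$ cells within $kh$ of the boundary, and boundedly many candidate sets $A$. A candidate with $u+\theta|A|>1$ is a hole of a given cell with probability at most

$$\exp\big(-(1+o(1))\theta_m|A|L\big)\le e^{(u-1+o(1))L}.$$

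By Markov's inequality, at most $e^{\sqrt{1+\varepsilon}\,uL}$ cells have such a hole, with probability $1-o(1)$. This event depends only on $Z$. The same count holds for fill distance $o(h)$: all $k$-holes are then empty, and an empty hole qualifies only if $u>1$.

Fix $Z$ for which these counts hold. If $u(x)=u<2$, then $\omega(x,(1+\varepsilon)u)>ah^\nu$. Hence $\{x:u(x)=u\}$ meets at most $e^{(1+\varepsilon)^{3/2}uL}$ cells. This is trivially true for $u=2$ as well. Apply Lemma 3.5(1) to the finitely many pairs $(u,t)$. With probability $1-o(1)$,

$$|\zeta_{t(x)}(x)|\le(1+\varepsilon)\sqrt{2u(x)L}\,S_{t(x)}(x)+\varepsilon h^\nu\quad\text{for all }x.\tag{15}$$

*Step 3: bias and noise are large at different places.* Let $W$ be the set where one of the finitely many solutions of (4) in use has bias larger than $\varepsilon h^\nu$. By (5) and (11) with $\rho=h$, it meets $O(1)$ cells, uniformly in $f^*$. It does not depend on the noise. By (12) and Lemma 3.5(1) with small $u'$, the noise of all these solutions is at most $\varepsilon h^\nu$ on $W$ with probability $1-o(1)$.

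On $W$, therefore, $|F_--f^*|\le2\varepsilon h^\nu$ and test (6) holds. Off $W$, $|F_+-f^*|\le2\varepsilon h^\nu$ and test (7) holds by (15). If only one test holds, the error is thus at most $2\varepsilon h^\nu$. If both hold, (14) gives $|F_--F_+|\le((1+\varepsilon)^2a+7\varepsilon)h^\nu$. In all cases,

$$\sup|\tilde f-f^*|\le\big(\tfrac12(1+\varepsilon)^2a+6\varepsilon\big)h^\nu.$$

*Step 4: exceptional events.* On $\mathcal A$, the estimator lies between $F_-$ and $F_+$. Their uniform errors have second moments $O(h^{2\nu})$, by (12) and Lemma 3.5(1). So events of probability $o(1)$ contribute $o(h^\nu)$ to the risk. The event $\mathcal A^c$ contributes $O(1/m)=o(h^\nu)$. Letting $\varepsilon\to0$ completes the proof. ∎

*Proof of Corollary 2.1.* We have $l/l_*=\theta_m/\theta_*$. Pass to subsequences along which $\theta_m$ converges in $[0,\infty]$, and apply Theorem 2.1 and Proposition 2.1. ∎

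*Proof of Theorem 2.2.* Suppose $lh^{d-1}\to0$. Ignoring the boundary data gives the upper bound. In the lower bound above, with $\theta=0$, we now have $\#J/\#\mathcal P\to1$ in probability. So the average over $J$ may be replaced by the average over $\mathcal P$, which does not depend on $Z$.

Suppose $lh^{d-1}\to\infty$. The lower bound follows from $\bar{\mathcal R}(m,l)\ge\mathcal R(m,\partial\Omega)$. For the upper bound take $a=\Phi(\theta_*)+\varepsilon$. Use the combined estimator, except that we output $F_+$ on

$$X=\{x:\omega(x,1)>ah^\nu\}.$$

Off $X$ we have $(1+\varepsilon)u(x)>1$. By Lemma 3.6, the set $\{u(x)<2\}$ meets $O(h^{1-d})$ cells. So the count in Step 2 holds off $X$, and Step 3 applies there.

The bias of $F_+$ exceeds $\varepsilon h^\nu$ on $O(1)$ cells, and these do not depend on $Z$. By Lemma 3.6, such a cell meets $X$ only if it has a nonempty $k$-hole. This has probability at most $C\exp(-clh^{d-1})\to0$. Hence $|F_+-f^*|\le2\varepsilon h^\nu$ on $X$ with probability $1-o(1)$. Step 4 finishes the proof. ∎

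*Proof of Theorem 2.3.* Let $\theta=0$ if $Z=\emptyset$, and $\theta=\infty$ otherwise. Take $0<a<\Phi(\theta)$ and $f_1$ as in (9). For $\rho>0$ put $f=\rho^\kappa f_1(\rho^{1/s}\cdot)$. Then $\|f\|_+<1$, $|f|_s<\rho$ and $\mathsf M(f)>a'=a\rho^\kappa$. All bumps $f^p$ belong to $H_Z$. Changing the sign of $f$ if necessary, choose $x^p\in\bar\Omega$ with $f^p(x^p)\ge a'h^\nu$.

Let a linear estimator $\tilde f$ have worst-case risk $R$, and condition on a design in $\mathcal A$. Let $R_0$ be its conditional risk at $0$, and $D_p$ its absolute conditional bias at $x^p$ under $f^p$. We claim that, uniformly,

$$R_0+\operatorname{avg}_pD_p\ge(a'-o(1))h^\nu.$$

We may assume $R_0\le a'h^\nu$. The noise $\zeta_p$ of $\tilde f(x^p)$ is then centered Gaussian with standard deviation $O(h^\nu)$. Under $f^p$, for any $T>0$,

$$\min(\sup|\tilde f|,Th^\nu)\ge\min(a'h^\nu+\zeta_p,Th^\nu)-D_p.$$

Take expectations, average over $\mathcal P$, and apply Lemma 3.7 to the left side. Letting $m\to\infty$ and then $T\to\infty$ proves the claim.

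By linearity, $ED_p\le\|f^p\|_KR\le\rho R$. Also $ER_0\le R$. Thus $(1+\rho)R\ge(a\rho^\kappa-o(1))h^\nu$. Finally, $\max_\rho\rho^\kappa/(1+\rho)=c_\kappa$. ∎

## Appendices

### Appendix 1. The Sobolev Seminorm by Differences

Fix an integer $M>s$. For continuous $f$ define

$$|f|_s^2=c_{d,s,M}\iint|\Delta_y^Mf(x)|^2\,|y|^{-d-2s}\,dx\,dy,$$

where $\Delta_y^M$ is the $M$-th difference with step $y$. By Plancherel's theorem, the constant can be chosen so that this agrees with Section 2.2 on $H^s$.

**Proposition A1.** For balls $B'\subset B$,

$$\|f\|_{H^s(B)}\le C\big(|f|_s+\|f\|_{L^2(B')}\big).$$

For $B'=B$ this follows from the characterization of $H^s(B)$ by differences [19]. The general case follows by compactness, since a polynomial that vanishes on $B'$ is zero.

### Appendix 2. A Sampling Inequality

**Proposition A2** [20]. Let $\Omega$ be a bounded Lipschitz domain and $s>d/2$. If a finite set $Y\subset\Omega$ has sufficiently small fill distance $\delta$, then

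$$\|f\|_{L^2(\Omega)}^2\le C\Big(\delta^{2s}\|f\|_{H^s(\Omega)}^2+\delta^d\sum_{y\in Y}f(y)^2\Big).$$

### Appendix 3. Two Probability Inequalities

**Proposition A3.**

1) (Dudley's bound, see [21, Chapter 2].) Let $\zeta$ be a continuous centered Gaussian process on a bounded subset of $\mathbb R^d$, with $\operatorname{Var}(\zeta(x)-\zeta(x'))\le D^2|x-x'|^2$. For $0<r\le1/2$,

$$E\sup_{|x-x'|\le r}|\zeta(x)-\zeta(x')|^2\le CD^2r^2\log(1/r).$$

2) (von Bahr–Esseen [22].) For independent centered variables $X_j$ and $1\le q\le2$,

$$E\Big|\sum_jX_j\Big|^q\le2\sum_jE|X_j|^q.$$
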